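# The Cost of Adaptively Locating a Single Moving Target on a Transitive Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much sensing effort is needed to locate one moving target of known amplitude among $Q$ cells in Gaussian noise. The sensor may take arbitrary adaptive linear measurements, and the dynamics are invariant under a transitive group. When each stage carries an overhead of $\kappa\ge4$ normalized units, the optimal cost is given, up to absolute constants, by a recursion on $\lceil\log Q\rceil+1$ states. The constants tend to one as $\kappa$ grows and the error tolerance vanishes, uniformly in the dynamics. For a target that sees past measurements and moves freely along a vertex-transitive graph with loops, no overhead is needed and the answer has a closed form. The optimal total effort is of order $\sum_{m\le Q}\partial(m)/m$, where $\partial(m)$ is the smallest neighborhood size of a set of $m$ cells. If instead the sensor measures cells separately, a uniform random walk on a regular graph of large degree $M$ has a sharp threshold at effort $\log M$ per cell. It follows that compressive measurements, which save only a constant factor for a stationary target, can save a factor of order $\log Q$ for a moving one.

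## I. Introduction

A sensor that watches a large scene spends most of its energy on empty cells. Adaptive sensing reduces this waste by using early measurements to decide where later ones should go. For a stationary target the benefit is well understood. One look at every cell requires effort of order $\log Q$ per cell, whereas multistage allocation requires only a constant [2]–[4]. Arbitrary linear measurements cannot improve on this by more than a constant factor [5], [6].

Motion erases part of what each stage has learned. Newstadt, Wei and Hero [1] formulated effort allocation for targets that move between neighboring cells. They proposed the D-ARAP policy and bounded its gain using oracles that know the target locations. Such oracles cannot show what it costs to find a target. The open directions in [1] include minimum detectable amplitudes, bounds finer than the oracle bounds, and coarse-scale or compressive measurements.

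Other work covers particular dynamics or fixed designs. The closest is that of Castro and Tánczos [7], who obtained detection limits for components that jump to uniformly random positions, with one coordinate observed per step. Agaskar and Lu [8] and McCulloch and Nahum [9] study a random walk observed non-adaptively at every site. Kaspi, Shayevitz and Javidi [10] and Zhou and Hero [11] treat constant unknown velocity, and Lebedev and Deppe [12] treat worst-case motion with noiseless tests. To our knowledge, the optimal adaptive effort has not been characterized for a general class of dynamics.

This paper gives such a characterization for one target of known amplitude.

- Theorem 1 covers every motion law that is invariant under a transitive group, including laws known only up to a convex uncertainty set. With a fixed overhead per stage, the control problem on posterior distributions reduces to a recursion in one integer variable.
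- Theorem 2 treats an evasive target on a transitive graph, with no overhead and no limit on the number of stages. The optimal effort is, up to constants, a sum over the isoperimetric profile of the graph.
- Theorem 3 gives the sharp threshold of the cellwise sensor of [1] for uniform random walks of large degree. With Theorem 2, it shows that compressive sensing can gain a factor of order $\log Q$, which is the largest gain possible.

Several tools are borrowed. The use of expansion profiles, with matching schemes for symmetric graphs, parallels the work of Panigrahy, Talwar and Wieder [13] on near neighbor search. Encoding a cell by the first random set that contains it comes from channel simulation [14], and the exchange rate between energy and information is the capacity per unit cost [15]. The converse of Theorem 1 uses random level sets, as in slice sampling and evolving sets [16], [17], and a rank inequality of the kind used in guessing [18].

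Section II states the model, Section III constructs the policy, and Section IV gives the bounds. Section V works out examples and Section VI concludes. The longer proofs are in the appendices.

## II. Problem formulation

Let $\mathcal X$ be a set of $Q\ge2$ cells. The target starts at a uniformly distributed cell $X_0$ and moves once per stage. Each cell $x$ has a nonempty compact convex set $\mathcal K(x)$ of probability vectors on $\mathcal X$. A motion is *admissible* if the law of $X_t$, given the earlier positions and the sensor's record of earlier stages, lies in $\mathcal K(X_{t-1})$. The record contains the sensor's designs, random choices and observations. Let $\mathcal P$ be the set of kernels whose row $x$ lies in $\mathcal K(x)$ for every $x$.

Two cases are of particular interest. A *Markov target* has $\mathcal P=\{P\}$. An *evasive target* has neighborhoods $H(x)\ni x$, and $\mathcal K(x)$ consists of all distributions on $H(x)$. Intermediate choices describe model mismatch, such as an unknown probability $\pi_0$ of staying in place.

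At stage $t\ge1$ the sensor chooses a matrix with columns $a_t(x)$, $x\in\mathcal X$, and any finite number of rows. The choice depends on the record and on fresh randomness independent of the target's current move. The observation is
$$y_t=\mu\,a_t(X_t)+n_t,\qquad n_t\sim\mathcal N(0,\sigma^2I),$$
with independent noise and known $\mu>0$. The effort in cell $x$ is $\lambda_t(x)=\|a_t(x)\|^2$, and the effort per cell is $\bar\lambda_t=Q^{-1}\sum_x\lambda_t(x)$. Diagonal matrices give the observation model of [1], which we call *cellwise* sensing.

We measure effort in units of $2\sigma^2/\mu^2$, which amounts to setting $\mu=\sqrt2$ and $\sigma=1$. A requirement of $E$ units per cell therefore means that a physical budget $\Lambda$ needs amplitude $\mu^2\ge2\sigma^2QE/\Lambda$. Let $\varphi_x$ be the density of $y_t$ given $X_t=x$, and $\varphi_\emptyset$ the density of pure noise. Then
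$$\mathrm{KL}(\varphi_x\|\varphi_\emptyset)=\mathrm{KL}(\varphi_\emptyset\|\varphi_x)=\lambda_t(x).\tag{1}$$

A policy stops at an almost surely finite time $\tau\ge1$ and reports a cell $\hat X$. For an overhead $\kappa\ge0$ per stage, define
$$C(\kappa,\epsilon)=\inf_{\text{policies}}\ \sup_{\text{motions}}\ \mathbb E\sum_{t=1}^{\tau}(\kappa+\bar\lambda_t).$$
The infimum is over policies with $\Pr(\hat X\ne X_\tau)\le\epsilon$ under every admissible motion.

**Assumption 1.** A group $\Gamma$ of permutations acts transitively on $\mathcal X$, and $q\in\mathcal K(x)$ implies $q\circ g^{-1}\in\mathcal K(gx)$ for all $g\in\Gamma$.

This holds for every random walk on a finite group, including the transition model of [1] on a torus without births or deaths.

Throughout, $u_A$ is the uniform distribution on $A$, $L=\lceil\log Q\rceil$, and $c$ denotes a positive absolute constant that may change from line to line.

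## III. Search policy for a moving target

### A. A scalar recursion

Say that the target is known to *depth* $r$ if it has been confined to about $Qe^{-r}$ cells. We will show that a cell can be resolved to depth $s$ for about $s$ units of effort, whatever the shape of the confining set. The shape should therefore be chosen to withstand the next move.

For a distribution $p$ and a function $V$ on $\{0,\dots,L\}$, put
$$F(p,V)=\sum_{x}\min_{0\le s\le L}\Big[\frac sQ+p(x)V(s)\Big].$$
Define $J$ by $J(L)=0$ and
$$J(r)=(\mathcal TJ)(r):=\kappa+\min_{|A|\ge Qe^{-r}}\ \max_{P\in\mathcal P}F(u_AP,J),\qquad 0\le r<L.\tag{2}$$
The operator $\mathcal T$ is monotone and continuous. Its iterates from zero increase and are bounded by $\kappa+L$, so they converge to a solution, which we take as $J$. This solution is nonincreasing. Using the same $s$ in every cell gives
$$J(0)\le\kappa+s+J(s)\quad\text{for all }s.\tag{3}$$

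### B. One sensing stage

Fix $\kappa\ge4$ and template sets $A_0,\dots,A_L$ with $|A_s|\ge Qe^{-s}$ and $|A_L|=1$. Put
$$\delta_s=(\kappa+s)^{-4},\qquad d_s=\log(1/\delta_s),\qquad N_s=\lceil d_se^s\rceil,\qquad \eta=\kappa^{-1/2},$$
$$\theta_s=\sqrt{2(\log N_s+d_s)},\qquad \alpha_s=\frac{\theta_s+\sqrt{2d_s}}{1-\eta}.$$
A *label* is a pair $(s,j)$ with $0\le s\le L$ and $1\le j\le N_s$. Fix unit vectors $\phi_{s,j}$ whose pairwise inner products are at most $\eta$. By Hoeffding's inequality, normalized random sign vectors provide these in dimension $O(\kappa\log(\kappa Q))$.

Given an assignment of depths to cells, a stage proceeds as follows.

1. Draw independent uniform elements $g_{s,j}\in\Gamma$.
2. Give a cell $x$ of depth $s$ the label $(s,j)$, where $j$ is the first index with $x\in g_{s,j}A_s$. Its column is $\alpha_s\phi_{s,j}/\sqrt2$. Cells with no such index, or with no assigned depth, get the zero column.
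3. Declare that $(s,j)$ *fires* if $\langle y,\phi_{s,j}\rangle>\theta_s+\eta\alpha_s$.
4. Output $(r',g')=(s,g_{s,j})$ for a firing label of greatest depth. If none fires, output $(0,\mathrm{id})$.

**Lemma 1.** *A cell of depth $s$ receives effort at most $s+c(\kappa+s)\sqrt{(\log\kappa)/\kappa}$. Conditional on the assignment and on the target being in a cell $x$ of depth $s$, there is an event $\Omega$ with the following properties.*

*(a) Given $\Omega$, we have $r'=s$, and $g'^{-1}x$ is uniform on $A_s$.*

*(b) $\mathbb E\big[1_{\Omega^c}(\kappa+\max(r',s))^2\big]\le1/2$.*

*(c) $\Pr(r'=L,\ x\notin g'A_L)\le\delta_L$.*

*Proof.* See Appendix A.

### C. The multistage policy

For $r<L$, let $A_r$ attain the minimum in (2). The quantity $F(u_{A_r}P,J)$ is a minimum, over the finitely many maps $S:\mathcal X\to\{0,\dots,L\}$, of affine functions of $P$. The minimax theorem therefore gives a random map $S_r$ such that
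$$\kappa+k_r+\sum_x(u_{A_r}P)(x)\,\mathbb EJ(S_r(x))\le J(r)\quad\text{for all }P\in\mathcal P,\tag{4}$$
where $k_r=Q^{-1}\sum_x\mathbb ES_r(x)$.

A false alarm should not be able to trigger a very expensive stage. We therefore dilute $S_r$. Let $\tilde S_r$ equal $S_r$ with probability
$$\beta_r=\min\{1,(\kappa+r)^2/(\kappa+k_r)\},$$
and equal the constant map $r$ otherwise.

The policy has a state $(r,g)$, initially $(0,\mathrm{id})$. It draws $\tilde S_r$, assigns depth $\tilde S_r(g^{-1}x)$ to cell $x$, runs one stage, and takes the output as its new state. On reaching $r=L$ it reports the single cell of $gA_L$.

## IV. Performance bounds

### A. General dynamics

**Theorem 1.** *Under Assumption 1, for $\kappa\ge4$ and $(\kappa+L)^{-3}\le\epsilon\le1/2$,*
$$\frac{1-\epsilon-1/\kappa}{1+c(\log\kappa)/\kappa}\,J(0)\ \le\ C(\kappa,\epsilon)\ \le\ \Big(1+c\sqrt{\tfrac{\log\kappa}{\kappa}}\Big)J(0).$$
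*The policy of Section III attains the upper bound with $O(\kappa\log(\kappa Q))$ scalar measurements per stage.*

*Proof.* See Appendix B.

The constants do not depend on $Q$ or on the dynamics. A policy that remembers one integer and one group element is thus within a constant factor of the best policy that uses the full posterior. It is asymptotically optimal as $\kappa\to\infty$ and $\epsilon\to0$.

### B. Evasive targets

For an evasive target the overhead can be removed. Write $H(A)=\bigcup_{x\in A}H(x)$ and, for real $0<m\le Q$, define
$$\partial(m)=\min_{|A|\ge m}|H(A)|,\qquad \mathcal I=\frac1Q\sum_{m=1}^Q\frac{\partial(m)}m.$$

**Theorem 2.** *For an evasive target satisfying Assumption 1 and $0<\epsilon\le1/4$,*
$$\mathcal I/c\ \le\ C(0,\epsilon)\ \le\ c\,\mathcal I/\epsilon.$$
*The lower bound allows any number of stages. The upper bound holds as a sure bound on the effort per cell, with at most $\lceil\log_2L\rceil+1$ stages.*

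*Proof.* See Appendix C.

The effort per cell is thus the expansion ratio $\partial(m)/m$ averaged over all set sizes. A stationary target has $\mathcal I=1$, which recovers the order found in [5], [6]. The complete graph has $\mathcal I\sim\log Q$, so adaptation gains at most a constant factor there.

### C. Cellwise sensing

The next result does not use Assumption 1.

**Theorem 3.** *Let $M\to\infty$, with $o(1)$ terms uniform in $Q\ge M$ and in the dynamics.*

*(a) Suppose the target is Markov with a doubly stochastic kernel whose entries are at most $1/M$. A cellwise policy with $\sum_t\bar\lambda_t\le E$ on every record succeeds with probability at most $(1+o(1))E/\log M+o(1)$.*

*(b) Suppose the target moves within known neighborhoods of size at most $M$. Some cellwise policy with $\sum_t\bar\lambda_t\le(1+o(1))\log M$ on every record succeeds with probability $1-o(1)$.*

*Proof.* See Appendix D.

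For the uniform walk on an $M$-regular graph, the minimum amplitude for a cellwise sensor with total budget $\Lambda$ therefore satisfies
$$\mu^2\sim2\sigma^2(Q/\Lambda)\log M.$$
Twice the entropy rate also appears as a threshold in [8], for the per-stage SNR of a non-adaptive detector. Here it governs the effort summed over all stages of any adaptive cellwise policy.

## V. Examples

### A. Planar motion

Let $\mathcal X=\mathbb Z_n^2$, and let $H(x)$ be the square of $M=(2\ell+1)^2\le Q$ cells centered at $x$. Square sets $A$ give $\partial(m)\le(\sqrt m+\sqrt M)^2$, while $\partial(m)\ge\max(m,M)$. Hence
$$\mathcal I\asymp1+\frac{M\log Q}{Q}.$$

**Corollary 1.** *Let $\sqrt Q\le M\le Q/\log Q$ and $Q\to\infty$. With linear measurements, a budget of $O(1)$ per cell locates even an evasive target with probability $3/4$. A cellwise sensor needs a budget of order $\log Q$ per cell, even for the uniform random walk.*

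One cellwise stage with effort $O(\log Q)$ always suffices, so no larger separation is possible. The reason for the gap is that the false alarms of a cellwise screen are scattered, and each spreads to $M$ cells. A wide beam leaves a compact set of candidates, which hardly grows.

### B. Expanders

The remaining examples use the following test for lower bounds on $J$.

**Lemma 2.** *Let $\mathcal P=\{P\}$, $\kappa>0$ and $w_A=Qu_AP$. Suppose a function $G$ satisfies*
$$\frac1Q\sum_x\max_s\,[w_A(x)G(s)-s]\le\kappa+G(r)$$
*whenever $r<L$ and $|A|\ge Qe^{-r}$. Then $J(0)\ge G(L)-G(0)$.*

*Proof.* The hypothesis says that $V=G(L)-G$ satisfies $V\le\mathcal TV$ on $r<L$. Fix $0<\theta<1$ and let $m=\max(\theta V-J)$. If this maximum were attained at $r<L$, then
$$\theta V(r)+(1-\theta)\kappa\le\mathcal T(\theta V)(r)\le J(r)+m=\theta V(r),$$
a contradiction. So it is attained at $L$, and $m=0$. Let $\theta\to1$. ∎

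**Proposition 1.** *Let $P$ be the uniform walk on a vertex-transitive graph of degree $M\ge3$, and suppose its norm $\rho$ on mean-zero functions is at most $2/\sqrt M$. For $\kappa\ge4$,*
$$\log(M/4)\le J(0)\le\log M+O(\log\log M+\kappa\log^*Q).$$

*Proof.* Let $D=\min\{L,2\log(1/\rho)\}$ and $G(s)=\kappa+\min(s,D)$. Then $w_AG(s)-s\le\kappa+(\kappa+D)(w_A-1)_+$. By Cauchy–Schwarz, the average of $(w_A-1)_+$ is at most $\min\{1,\rho e^{r/2}\}\le\min\{1,e^{(r-D)/2}\}$. Since $(\kappa+r)e^{-r/2}$ decreases in $r$, Lemma 2 applies and gives $J(0)\ge D\ge\log(M/4)$.

For the upper bound, assign depth $s$ to the neighbors of a set of $\lceil Qe^{-r}\rceil$ cells and depth $0$ elsewhere. This gives $J(r)\le\kappa+2Mse^{-r}+J(s)$. Use the depths $\lceil\log M\rceil+i_j$, capped at $L$, where $i_1=\lceil\log\log M\rceil$ and $i_{j+1}=\lceil e^{i_j}\rceil$. The first is reached by (3), and each of the $O(\log^*Q)$ later steps costs $\kappa+O(1)$. ∎

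The non-bipartite Ramanujan graphs of [19] satisfy the hypothesis. When $\kappa\log^*Q=o(\log M)$, the value $J(0)$ matches the cellwise threshold to leading order, in contrast to the planar case.

### C. Occasional jumps

Suppose the target stays in place with probability $\pi_0$ and otherwise jumps to a uniform cell. These are the one-target dynamics of [7].

**Proposition 2.** *For fixed $\pi_0\in(0,1)$ and $\kappa\ge4$, we have $C(\kappa,1/4)\asymp\pi_0^{-\log^*Q}$, with constants depending on $\pi_0$ and $\kappa$.*

*Proof.* By Theorem 1 it suffices to estimate $J(0)$. Assign depth $s=\min(L,\lfloor e^r\rfloor)$ to a set of $\lceil Qe^{-r}\rceil$ cells and depth $0$ elsewhere. Then
$$J(r)\le\kappa+2+\pi_0J(s)+(1-\pi_0)J(0).$$
With $\Delta=J(0)-J$, this reads $\pi_0\Delta(s)\le\Delta(r)+\kappa+2$. Iterating $\log^*Q+O(1)$ times from $r=0$ bounds $\Delta(L)=J(0)$ as required.

For the lower bound, let $t_{j+1}=e^{2t_j}$, with $t_0$ so large that $\pi_0^{-j-1}\le\sqrt{t_j}$ for all $j\ge0$. Let $i(s)=\min\{j:s\le t_j\}$ and $G(s)=\pi_0^{-i(s)}$, so that $G(s)\le\max(1,\sqrt s)$. Here $w_A=\pi_0Qu_A+1-\pi_0\le e^r$.

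If $s>t_{i(r)+1}$, then $s>e^{2r}$ and $w_AG(s)-s<0$. Otherwise $\pi_0G(s)\le G(r)$, so $w_AG(s)-s\le1+Qu_AG(r)$. Lemma 2 gives $J(0)\ge\pi_0^{-i(L)}-1$. Finally, $i(L)=\log^*Q-O(1)$ and $J(0)\ge\kappa$. ∎

## VI. Discussion and future work

For one target with homogeneous dynamics, the cost of adaptive search is determined by how sets of each size spread in one move. For uniform walks of large degree, a cellwise sensor pays the entropy of the move, whatever the geometry. A sensor that can shape its beams exploits slowly spreading sets and may pay far less.

The results do not cover the full model of [1]. With many targets, several may fall in one beam, and our arguments do not account for this interference. Unknown or drifting amplitudes are also not treated. We do not have a general formula without Assumption 1, or for Markov targets at zero overhead. Finally, (2) contains a minimization over sets, and we make no claim that it can be evaluated efficiently on every graph.

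## Appendix A: Proof of Lemma 1

Since $\log N_s\le s+d_s$, the effort $\alpha_s^2/2$ is at most $(\sqrt s+3\sqrt{d_s})^2/(1-\eta)^2$. The effort bound follows from $d_s/(\kappa+s)\le4(\log\kappa)/\kappa$.

Let $\mathcal M$ be the event that $x$ has no label or that its label does not fire. By transitivity, $x$ has no label with probability at most $(1-e^{-s})^{N_s}\le\delta_s$. The mean of the statistic of its label exceeds the threshold by $\sqrt{2d_s}$. Thus $\Pr(\mathcal M)\le2\delta_s$.

For $s'\ge s$, let $\mathcal E_{s'}$ be the event that a label of depth $s'$, other than that of $x$, fires. Each such statistic has mean at most $\eta\alpha_s\le\eta\alpha_{s'}$. Hence $\Pr(\mathcal E_{s'})\le N_{s'}e^{-\theta_{s'}^2/2}=\delta_{s'}$.

Let $\Omega$ be the event that none of these events occurs. It depends only on the noise and on the index $j$ of the label of $x$. Given $j$, the element $g_{s,j}$ is uniform subject to $g_{s,j}^{-1}x\in A_s$. This proves (a).

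If $r'>s$, then $\mathcal E_{r'}$ occurs. The expectation in (b) is therefore at most
$$2\delta_s(\kappa+s)^2+\sum_{s'\ge s}\delta_{s'}(\kappa+s')^2\le\frac2{\kappa^2}+\frac1{\kappa-1}\le\frac12.$$
The event in (c) is contained in $\mathcal E_L$. ∎

## Appendix B: Proof of Theorem 1

**Upper bound.** Let $e_r=\beta_r(\kappa+k_r)$, so that $\kappa\le e_r\le(\kappa+r)^2$. Define $U(L,z)=0$ and, for $r<L$,
$$U(r,z)=e_r+\max_{q\in\mathcal K(z)}\sum_xq(x)\,\mathbb EJ(\tilde S_r(x)).$$
The maximizing rows form a kernel in $\mathcal P$. By (4), the average of $U(r,\cdot)$ over $A_r$ is thus at most $\beta_rJ(r)+(1-\beta_r)J(r)=J(r)$. By (3), for all $r'$, $z$ and $s$,
$$U(r',z)\le(\kappa+r')^2+J(0)\le J(s)+2(\kappa+\max(r',s))^2.$$

Let $(r_t,g_t)$ be the state of the policy and $U_t=U(r_t,g_t^{-1}X_t)$. Condition on the past, on the depth assignment, and on $X_t$, whose depth is $s$. Use the first estimate on $\Omega$ and the second on $\Omega^c$. By Lemma 1, the conditional mean of $U_t$ is at most $J(s)+1$.

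Given the past, $g_{t-1}^{-1}X_t$ has a law in $\mathcal K(g_{t-1}^{-1}X_{t-1})$ and is independent of the newly drawn map. Consequently
$$\mathbb E[U_t\mid\text{past}]\le U_{t-1}-(e_{r_{t-1}}-1).$$
This holds whether or not earlier stages made errors. Since $U_t\ge0$ and $\mathbb EU_0\le J(0)$,
$$\mathbb E\sum_{t\le\tau}e_{r_{t-1}}\le\frac{\kappa J(0)}{\kappa-1},\qquad \mathbb E\tau\le\frac{J(0)}{\kappa-1}\le\kappa+L.$$

In state $r$, the overhead plus the expected average depth is
$$e_r+(1-\beta_r)(\kappa+r)\le(1+1/\kappa)e_r,$$
because $e_r=(\kappa+r)^2$ when $\beta_r<1$. The effort bound of Lemma 1 now gives the stated cost. By Lemma 1(c), the error probability is at most $\delta_L\mathbb E\tau\le(\kappa+L)^{-3}$.

**Lower bound.** Fix a policy. We construct a motion, an enlarged record $\mathcal G_t$, and sets $B_t$ such that $X_t$ is uniform on $B_t$ given $\mathcal G_t$. Start with $B_0=\mathcal X$.

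At stage $t$ the target uses a kernel $P\in\mathcal P$ that maximizes $F(u_{B_{t-1}}P,J)$. Put $p=u_{B_{t-1}}P$, and let $p'$ be the posterior after observing $y_t$. Draw an independent $\zeta_t$ uniform on $(0,1)$, add $v_t=\zeta_tp'(X_t)$ to the enlarged record, and set
$$B_t=\{x:p'(x)\ge v_t\}.$$
The pair $(X_t,v_t)$ has conditional density $1\{0<v\le p'(x)\}$, so $X_t$ is uniform on $B_t$ given $\mathcal G_t$. The motion is admissible because the sets $\mathcal K(x)$ are convex.

Let $b=\lceil\log\kappa\rceil$, $r_0=0$, and
$$r_t=\min\{L,\lceil\log(Q/|B_t|)\rceil+b\}.$$
Condition on $\mathcal G_{t-1}$ and the current design. For each cell $x$ and observation $y$, put
$$D(x,y)=\log\frac{Q}{|\{z:p'(z)\ge p'(x)\}|}\ge0.$$
Then $r_t\le D(X_t,y_t)+b+1$. For each fixed $y$, at most a fraction $e^{-d}$ of the cells have $D(x,y)\ge d$. Hence $Q^{-1}\sum_xe^{\theta D(x,y)}\le1/(1-\theta)$ for $0<\theta<1$.

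Apply the inequality $\mathbb E_{\mathbb A}Z\le\mathrm{KL}(\mathbb A\|\mathbb B)+\log\mathbb E_{\mathbb B}e^Z$ with $Z=\theta D$, $\theta=\kappa/(\kappa+1)$, $\mathbb A=Q^{-1}\varphi_x(y)$ and $\mathbb B=Q^{-1}\varphi_\emptyset(y)$. By (1),
$$\frac1Q\sum_{x:\,p(x)>0}\mathbb E[r_t\mid X_t=x]\le b+1+\Big(1+\frac1\kappa\Big)\big(\bar\lambda_t+\log(\kappa+1)\big).\tag{5}$$

For each $x$ with $p(x)>0$, the conditional mean of $r_t/Q+p(x)J(r_t)$ given $X_t=x$ is at least the corresponding term of $F(p,J)$. The remaining terms of $F(p,J)$ are zero. Summing over $x$,
$$\mathbb EJ(r_t)+\frac1Q\sum_{x:\,p(x)>0}\mathbb E[r_t\mid X_t=x]\ge F(p,J)\ge J(r_{t-1})-\kappa.\tag{6}$$
The last step is (2) if $r_{t-1}<L$, since $|B_{t-1}|\ge Qe^{-r_{t-1}}$, and is trivial otherwise.

By (5) and (6), the expected decrease of $J(r_t)$ in one stage is at most $(1+c(\log\kappa)/\kappa)(\kappa+\bar\lambda_t)$. Since $J$ is bounded, summing up to $\tau$ gives
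$$J(0)\Pr(r_\tau=L)\le J(0)-\mathbb EJ(r_\tau)\le\Big(1+c\frac{\log\kappa}\kappa\Big)\mathbb E\sum_{t\le\tau}(\kappa+\bar\lambda_t).$$
If $r_\tau<L$, then $|B_\tau|>e^b\ge\kappa$, and the report is correct with conditional probability at most $1/\kappa$. Hence $\Pr(r_\tau=L)\ge1-\epsilon-1/\kappa$. ∎

## Appendix C: Proof of Theorem 2

Let $f(r)=\partial(Qe^{-r})/Q$. This function is nonincreasing and at most $1$. We have $\mathcal I\ge1$ and
$$\mathcal I-1\le\int_0^{\log Q}f(r)\,dr=\frac1Q\sum_{m=2}^Q\partial(m)\log\frac m{m-1}\le2\mathcal I.\tag{7}$$

**Upper bound.** Use the stage of Section III-B with $k=1/\epsilon$ in place of $\kappa$, and with templates satisfying $|H(A_s)|=Qf(s)$. Let $r_0=0$, $g_0=\mathrm{id}$ and $r_t=\min(2^{t-1},L)$. At stage $t$, assign depth $r_t$ to the cells of $g_{t-1}H(A_{r_{t-1}})$, switch off all other cells, and let $g_t$ be the output element. Stop when $r_t=L$ and report $g_tA_L$.

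As long as the events $\Omega$ occur, $X_t\in g_tA_{r_t}$, so the next position is covered. By Lemma 1(b), the error probability is at most $\frac12\sum_t(k+r_t)^{-2}\le\epsilon$.

The effort per cell is at most $c\sum_t(k+r_t)f(r_{t-1})$. The first term is $k+1$. For $t\ge2$,
$$(k+r_t)f(r_{t-1})\le2k\,r_{t-1}f(r_{t-1})\le4k\int_{r_{t-1}/2}^{r_{t-1}}f.$$
These intervals are disjoint and lie in $[0,\log Q]$, so (7) gives the bound.

**Lower bound.** Fix a policy with error at most $1/4$ and worst-case expected effort per cell at most $E$, where $E>0$.

*Step 1: a constant bound.* This is the argument of [5]. Let the target stay in place, and abort the policy before its effort per cell would exceed $8E$. The truncated policy succeeds with probability at least $5/8$. By (1), the average over $x$ of the divergence from the no-target law of the record to its law with the target at $x$ is at most $8E$. Pinsker's inequality gives $5/8\le1/Q+\sqrt{4E}$, so $E\ge1/256$.

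It remains to prove $E\ge(\mathcal I-19)/48$. This is trivial for $Q<16$, so assume $Q\ge16$.

*Step 2: an expansion inequality.* For $0<|A|<m\le Q/2$,
$$\partial(m)\le3m\,|H(A)|/|A|.\tag{8}$$
Indeed, a random translate of $A$ has on average at least $|A|/2$ cells outside any given set of fewer than $m$ cells. Some union of at most $\lceil2m/|A|\rceil\le3m/|A|$ translates therefore has at least $m$ cells.

Let $n=\lfloor\frac12\log Q\rfloor$. For $1\le j\le n$, put
$$m_j=Qe^{-j}\ge4,\qquad b_j=\partial(Qe^{-2j}),\qquad \omega_j=b_j-b_{j+1}\ge0,$$
with $b_{n+1}=0$. We claim that every nonempty $A$ satisfies
$$\sum_j\omega_j\min(1,|A|/m_j)\le3|H(A)|.\tag{9}$$
The $\omega_j$ with $Qe^{-2j}\le|A|$ telescope to at most $|H(A)|$. For each other $j$, (8) gives $\omega_j|A|/m_j\le3e^{-j}|H(A)|$. Since $\sum_{j\ge1}3e^{-j}<2$, (9) follows.

*Step 3: the motion.* For each $j$ the target maintains a measure $\nu_j$, computed from the record and dominated by the posterior, such that
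$$\max_x\nu_j(x)\le|\nu_j|/m_j,\tag{10}$$
where $|\cdot|$ denotes total mass. Initially $\nu_j=u_{\mathcal X}$. Let $\bar\nu_j=\nu_j/|\nu_j|$, or zero if $\nu_j=0$.

By (9) and (10), the measure $\sum_j\omega_j\bar\nu_j$ gives each set $A$ mass at most $3|H(A)|$. By the supply–demand theorem [20], this is exactly the condition under which its mass can be moved along $H$ with no cell receiving more than $3$. The target uses a kernel $P$ that does so. With $p_j=\bar\nu_jP$,
$$\sum_j\omega_jp_j(x)\le3\quad\text{for all }x.\tag{11}$$

*Step 4: the update.* Suppose $\nu_j\ne0$. Let $\psi$ be the predictive density of the next observation, $\psi_j=\sum_xp_j(x)\varphi_x$, and $q(x)=p_j(x)\varphi_x(y)/\psi_j(y)$. By Bayes' rule, $|\nu_j|(\psi_j/\psi)\,q$ is dominated by the new posterior.

Let $q^-=\min(q,1/(2m_j))$. The new $\nu_j$ is $|\nu_j|(\psi_j/\psi)\,q^-$ if $|q^-|\ge1/2$, and zero otherwise. This restores (10) and discards a fraction at most $2(1-|q^-|)$ of the mass. Put $\gamma_j=\omega_j/(6m_j)$. By (11), $\gamma_jp_j\le1/(2m_j)$, so
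$$1-|q^-|\le\sum_xp_j(x)\big(\varphi_x/\psi_j-\gamma_j\big)_+.$$

The function $h(z)=z\log z-z+1$ is convex and nonnegative, and its tangent at $\gamma$ gives
$$(z-\gamma)_+\log\gamma\le h(z),\qquad\gamma\ge1.\tag{12}$$
Let $\Delta_j$ be the expected decrease of $|\nu_j|$ in this stage, given the record and the design. Integrating over $y$ and using (12),
$$\Delta_j\log^+\gamma_j\le2\sum_xp_j(x)\,\mathrm{KL}(\varphi_x\|\psi_j)\le2\sum_xp_j(x)\lambda_t(x).$$
The second inequality holds because the mixture $\psi_j$ minimizes the average divergence, so it may be replaced by $\varphi_\emptyset$. The bound is trivial when $\nu_j=0$. Multiplying by $\omega_j$ and using (11),
$$\sum_j\Delta_j\,\omega_j\log^+\gamma_j\le6Q\bar\lambda_t.\tag{13}$$
There is no additive term in (13), which is why the number of stages does not matter.

*Step 5: summation.* At time $\tau$, the posterior probability of any cell is at most $1/m_j+1-|\nu_j|$. Success with probability $3/4$ therefore forces the expected total decrease of each $|\nu_j|$ to be at least $1/2$. Write $z_j=\omega_j/Q$, so that $\gamma_j=z_je^j/6$. Summing (13) over stages gives
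$$12E\ge\sum_jz_j\big(j+\log(z_j/6)\big).$$
For $z\ge0$ we have $z\log(z/6)+zj/2\ge-6e^{-1-j/2}$, and $\sum_{j\ge1}6e^{-1-j/2}<4$. Also, by summation by parts and (7),
$$\sum_jjz_j=\sum_{j=1}^nf(2j)\ge\frac12\int_2^{\log Q}f\ge\frac{\mathcal I-3}2.$$
Thus $12E\ge(\mathcal I-3)/4-4$, which is the required bound. ∎

## Appendix D: Proof of Theorem 3

**Part (a).** Let $\mathbb E_0$ denote expectation when no target is present, and set $\lambda_t=0$ after stopping. Under this law the likelihood ratios
$$\ell_t(x)=\exp\big(\sqrt{2\lambda_t(x)}\,y_t(x)-\lambda_t(x)\big)$$
are independent across cells given the past and the design. They have mean one, and the conditional mean of $h(\ell_t(x))$ is $\lambda_t(x)$.

Let $v_1\equiv1$ and $v_{t+1}=(v_t\ell_t)P$. For every event $\mathcal A$ determined by the record up to stage $t$,
$$\Pr(\mathcal A,\ X_t=x)=Q^{-1}\mathbb E_0[1_{\mathcal A}\,v_t(x)\ell_t(x)].$$
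Put $\delta=1/\log M$ and $K=M/\log^3M$, with $M$ large. Define a trimmed filter by $w_1\equiv1$ and
$$\xi_t=\min(\ell_t,K),\qquad w'_{t+1}=(w_t\xi_t)P,\qquad w_{t+1}=\min(w'_{t+1},1+\delta).$$
Then $w_t\xi_t\le\min(v_t\ell_t,2K)$. The gap $Z_t=\sum_x(v_t\ell_t-w_t\xi_t)(x)$ is a nonnegative submartingale whose mean is the expected mass removed so far by the two trimmings. By optional stopping,
$$\Pr(\hat X=X_\tau)\le\big(2K+\sup_t\mathbb E_0Z_t\big)/Q.\tag{14}$$

By (12), the first trimming removes expected total mass at most $(1+\delta)EQ/\log K$.

For the second trimming, $h''\ge1/K$ on $(0,K]$ and $h$ increases beyond $K$. Hence $(\xi_t-1)^2\le2Kh(\ell_t)$, and the conditional variance of $\xi_t(x)$ is at most $2K\lambda_t(x)$. Independence across cells and $\sum_zP(x,z)^2\le1/M$ give
$$\sum_z\operatorname{var}w'_{t+1}(z)\le8KQ\bar\lambda_t/M.$$

Let $\Phi(0)=0$ and $\Phi'(w)=\min\{1,(w-1)_+/\delta\}$. This function is convex and nondecreasing, and $\Phi'$ has Lipschitz constant $1/\delta$. The conditional mean of $w'_{t+1}$ is at most $w_tP$, and $P$ is doubly stochastic. Taylor's and Jensen's inequalities therefore give, conditionally,
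$$\mathbb E_0\sum_z\Phi(w'_{t+1}(z))\le\sum_x\Phi(w_t(x))+\frac{4KQ\bar\lambda_t}{\delta M}.$$
Since $\Phi'=1$ above $1+\delta$, the second trimming lowers $\sum\Phi$ by exactly the mass it removes. This sum starts at zero and stays nonnegative, so the expected total mass removed is at most $4KEQ/(\delta M)$. Now (14) yields
$$\Pr(\hat X=X_\tau)\le\frac2{\log^3M}+E\Big(\frac{1+\delta}{\log K}+\frac4{\log^2M}\Big),$$
which proves (a).

**Part (b).** We use distilled sensing [3], enlarging the surviving set by its neighborhoods after each stage. Let $d=\log\log M$ and $h_t=\log M+2^td$, and start with $S_1=\mathcal X$. At stage $t$, give each cell of $S_t$ effort $(\sqrt{h_t}+\sqrt{2^td})^2$ and retain those with $y_t(x)>\sqrt{2h_t}$. Let $S_{t+1}$ be the union of the neighborhoods of the retained cells. At the first $T$ with $h_T\ge\log Q+d$, report a retained cell.

The target is dropped with probability at most $\sum_te^{-2^td}=o(1)$. An empty cell is retained at stage $T$ with probability at most $Qe^{-h_T}\le e^{-d}=o(1)$.

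The first stage costs $(1+o(1))\log M$ per cell. For $t<T$ we have $1/Q<e^{d-h_t}$, so
$$\mathbb E|S_{t+1}|/Q\le M(1/Q+e^{-h_t})\le2e^{-(2^t-1)d}.$$
The later stages thus have expected effort per cell at most $\sum_{t\ge1}8h_{t+1}e^{-(2^t-1)d}=O(1)$. Aborting before their effort exceeds $\sqrt{\log M}$ adds $o(1)$ to the error probability. ∎
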